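\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\opt{{\mathrm{opt}}}
\newcommand{\up}[1]{\langle #1\rangle}

\begin{document}
\title{Tight Bounds on Minimum Maximum Pointwise Redundancy for Partially Known Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tight bounds on the maximum pointwise redundancy of an optimal prefix code are known for binary codes when one source probability is given. This paper determines the exact set of possible values for $D$-ary codes when the $k$ largest probabilities are given, for every $D$ and $k$, with or without the number of symbols. It also gives tight bounds in terms of one probability of known rank, with the number of symbols unspecified. More generally, for fixed $D$, both tight bounds can be computed exactly in polynomial time when each probability is confined to an interval with rational endpoints. If ratios of probabilities may be prescribed as well, computing either bound is NP-hard for binary codes.
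\end{abstract}

\section{Introduction}

A source is a vector $p$ of positive probabilities $p(1),\ldots,p(n)$ summing to $1$, where $2\le n<\infty$. Until Section~\ref{sec:int} we list them in nonincreasing order. A prefix code over $D\ge2$ letters gives symbol $i$ a codeword of length $l(i)$, and we call $D^{-l(i)}$ the \emph{width} of that codeword. By the Kraft inequality, a vector $l$ of integer lengths belongs to a prefix code exactly when its widths sum to at most $1$. Throughout, logarithms are to base $D$, and a \emph{power} is an integer power of $D$.

The pointwise redundancy of symbol $i$ is $l(i)+\log p(i)$. Huffman coding minimizes its mean. Drmota and Szpankowski \cite{DrSz} minimized its maximum, obtaining
$$R^*_\opt(p)\triangleq\min_l\max_i\,(l(i)+\log p(i)).$$
Formulas are shorter in terms of
$$\rho(p)\triangleq D^{R^*_\opt(p)}=\min_l\max_i\,p(i)D^{l(i)},$$
so we state all bounds for $\rho$. For a fully known source, an optimal code can be found by generalized Shannon coding \cite{BlMc,DrSz,GaGa} or by Golumbic's variant of the Huffman algorithm \cite{Golu}.

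Redundancy bounds describe what can be said about the optimal code from partial knowledge of its source. For average redundancy, there are bounds in terms of the largest probability \cite{Gall,MoAb,Mans} and in terms of one arbitrary probability \cite{YeYe,MPK}. Blanes \emph{et al.} \cite{Blan} obtain tight lower bounds from several known probabilities by enumerating codes, and they suggest inequality constraints as an extension.

For maximum pointwise redundancy with $D=2$, Baer \cite[Theorem~1]{Baer08} proved the tight bounds
\begin{equation}
\min\left(Nq,\frac{1-q}{1-2/N}\right)\le\rho(p)\le\max\left(Nq,\frac{2(1-q)}{1-1/N}\right),
\label{old}
\end{equation}
where $q=p(1)$ and $N=2^{\lceil-\log_2q\rceil}$. (Here and below, a fraction with denominator $0$ is $\infty$.) He later showed that (\ref{old}) holds for any one probability $q$ of the source, and is tight if the rank of $q$ is unspecified \cite{Baer11}. Related bounds for exponential objectives appear in \cite{Baer11b}. To our knowledge, (\ref{old}) is the best result available for $\rho$. It makes no use of a second probability, of the rank of $q$, or of $n$, and each of these can shrink the interval considerably.

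In Section~\ref{sec:known} we find the exact range of $\rho$ given the $k$ largest probabilities, for any $D$ and for known or unknown $n$. Each endpoint is the least of at most $k+1$ terms. These terms are in closed form, except that the lower ones involve a minimum over one integer when $n$ is given and $n\not\equiv1\pmod{D-1}$. The bounds (\ref{old}) are the case $D=2$, $k=1$, $n$ unknown. We then find tight bounds in terms of $p(j)$ for each rank $j$, with $n$ unknown. Section~\ref{sec:int} gives, for fixed $D$, a polynomial-time method for arbitrary rational interval constraints, and shows that adding ratio constraints makes the problem NP-hard.

\section{Bounds Given Known Probabilities}
\label{sec:known}

The starting point is the pair of inequalities
\begin{equation}
1\le\rho(p)<D.
\label{simple}
\end{equation}
The first holds because the widths cannot all exceed the probabilities. The second comes from the Shannon code, which rounds each probability down to a power.

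For $y>0$, let $\up y$ be the least power that is at least $y$, so that $y\le\up y<Dy$. We need four facts. The first is the test that underlies generalized Shannon coding \cite{DrSz}.

\begin{lemma}
\label{facts}
The following hold.
\begin{enumerate}
\item For $t>0$, $\rho(p)\le t$ if and only if $\sum_i\up{p(i)/t}\le1$.
\item For fixed $n$, lengths at most $n$ suffice and $\rho$ is continuous. This remains true if zero probabilities are allowed and every symbol still needs a codeword.
\item If $y\le y'$ are nonnegative vectors with $\sum y_i\le s\le\sum y'_i$, then some vector between them has sum $s$. It can be taken positive if $y'$ is positive and $\sum y_i<s$.
\item For positive integers $c$ and $m$, the largest number not exceeding $c$ that is a sum of exactly $m$ powers, each at most $1/D$, is
$$g(c,m)\triangleq\begin{cases}m/D,&m\le Dc,\\ c-zD^{-h-1},&m>Dc,\end{cases}$$
where $h=\lceil(m-Dc)/(D-1)\rceil$ and $z=h(D-1)-(m-Dc)$.
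\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The first property holds because $\up{p(i)/t}$ is the least width $x$ with $p(i)/x\le t$. For the second, contracting the nodes of a code tree that have only one child lengthens no codeword and leaves depth less than $n$. Thus $\rho$ is a minimum of finitely many continuous functions. For the third, move along the segment from $y$ to $y'$.

The fourth is clear for $m\le Dc$. Otherwise, start with $Dc$ terms equal to $1/D$, and split a smallest term into $D$ equal parts $h$ times. This gives $m+z$ terms, and discarding $z\le D-2$ of the smallest gives the sum $g(c,m)$. If $z=0$, this is optimal.

Suppose $z>0$. Call a finite list of powers at most $1/D$ \emph{reduced} if each power below $1/D$ occurs at most $D-1$ times. By uniqueness of base-$D$ expansions, a reduced list is determined by its sum. Any list can be reduced by repeatedly merging $D$ equal terms, and each merge shortens it by $D-1$. The reduced list for $c$ has $Dc$ terms, and $D-1$ does not divide $m-Dc$, so $m$ terms cannot sum to $c$. The $m$-term list constructed above is reduced. It consists of the reduced list for $c-D^{-h}$ and $D-z$ copies of $D^{-h-1}$. A reduced list with sum strictly between $g(c,m)$ and $c$ contains all these terms and at least one more, so $m$ terms cannot have such a sum either.
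\end{IEEEproof}

Suppose now that $p(1),\ldots,p(k)$ are known, where $k\ge1$. Let $q=p(k)$. The other symbols form the \emph{tail}, whose total probability $s$ we assume to be positive. If $n$ is given, let $m=n-k$; a source with these data exists exactly when $s\le mq$. For $t\ge1$ define
$$\beta_t\triangleq\up{q/t},\qquad B_t\triangleq1-\sum_{i\le k}\up{p(i)/t},\qquad c_t\triangleq B_t/\beta_t.$$
Thus $B_t$ is the width left for the tail, and $c_t$ is an integer. Let
$$T\triangleq\{1\}\cup\{p(i)D^{\lceil-\log p(i)\rceil}:i\le k\}\subset[1,D),\qquad T_+\triangleq\{\tau\in T:B_\tau>0\}.$$
If $t\in[1,D)$ and $\tau$ is the largest element of $T$ not exceeding $t$, then
\begin{equation}
\up{p(i)/t}=\up{p(i)/\tau}\quad\text{for all }i\le k.
\label{const}
\end{equation}
At $\tau=\max T$, these widths are at most the corresponding probabilities, so $B_\tau\ge s$ and $T_+$ is nonempty. Finally, for $\tau\in T_+$ with $m>c_\tau$, put
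\begin{equation}
\theta_\tau\triangleq\min_{r\in\{0,\ldots,c_\tau-1\}}\frac{s-rq}{\beta_\tau\,g(c_\tau-r,m-r)}.
\label{theta}
\end{equation}

\begin{theorem}
\label{main}
Let the $k$ largest probabilities be given, with $s>0$, and let $n$ be either unspecified or given with $s\le mq$. Put $L=\min_{\tau\in T_+}L_\tau$ and $U=\min_{\tau\in T_+}U_\tau$, where
$$
\begin{array}{lll}
\text{case}&L_\tau&U_\tau\\ \hline
n\text{ unspecified}&\max(\tau,s/B_\tau)\quad&\max(\tau,Ds/B_\tau)\\
m\le c_\tau&\tau&\tau\\
m>c_\tau,\ \theta_\tau\le Dq/\beta_\tau\quad&\max(\tau,\theta_\tau)&\max(\tau,Ds/B_\tau)\\
m>c_\tau,\ \theta_\tau>Dq/\beta_\tau&\infty&\max(\tau,Ds/B_\tau).
\end{array}
$$
The set of possible values of $\rho(p)$ is $[L,U)$ if $U=Ds/B_\tau$ for some $\tau\in T_+$ with $\tau<U$, and is $[L,U]$ otherwise.

If $n$ is unspecified, the set is the same when the ranks of the $k$ given probabilities are unknown. If $n$ is given and $n\equiv1\pmod{D-1}$, as is always so for $D=2$, then $\theta_\tau$ may be replaced in the table by
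\begin{equation}
\frac{s-rq}{B_\tau-r\beta_\tau},\qquad\text{where }r=\max\left(0,\frac{Dc_\tau-m}{D-1}\right).
\label{closed}
\end{equation}
\end{theorem}

\begin{IEEEproof}
When $\tau$ is fixed, we omit it from $\beta$, $B$ and $c$. The order of the symbols within the tail is immaterial.

\textit{Upper bound}: Fix $\tau\in T_+$ and give each known symbol width $\up{p(i)/\tau}$. Give each tail symbol the largest power not exceeding $p(i)B/s$. (For one known symbol, this rescaled Shannon code is due to \cite{YeYe} and is used in \cite{Baer08}.) The tail widths sum to at most $B$, and each tail symbol has ratio of probability to width less than $Ds/B$. Hence
\begin{equation}
\rho(p)\le\max(\tau,Ds/B),\quad\text{strictly if }\tau<Ds/B.
\label{ub}
\end{equation}
This uses neither $n$ nor the ranks. If $m\le c$, we can instead give every tail symbol width $\beta$, so $\rho(p)\le\tau$. Thus $\rho(p)\le U$, with strict inequality in the exceptional case of the theorem.

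We next prove tightness for given $n$. Taking $\tau=\max T$ shows $U\le D$. If $U=1$, then every source attains it. Otherwise, let $\tau$ be the largest element of $T$ below $U$, so that (\ref{const}) holds for all $t\in[\tau,U)$. If $B\le0$, every source fails the test of Lemma~\ref{facts}(1) at all these $t$, and so has $\rho(p)=U$.

If $B>0$, then $U_\tau\ge U>\tau$ forces $m>c$ and $U\le Ds/B$. Take any $V\in(\tau,U]$ with $V<Ds/B$. Let $y$ have $c$ entries equal to $V\beta/D$ and $m-c$ entries equal to $0$. Its sum is $VB/D<s$. Its entries are at most $q$, because $\beta<Dq/t$ for every $t\in[\tau,U)$. By Lemma~\ref{facts}(3), there is a positive tail of sum $s$ between $y$ and $(q,\ldots,q)$. For $t\in[\tau,V)$, its first $c$ symbols each need width at least $\beta$, which leaves nothing for the others. Hence $\rho(p)\ge V$. We can take $V=U$ unless $U=Ds/B$. In that event we are in the exceptional case, and we let $V\uparrow U$.

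\textit{Lower bound}: Let $t=\rho(p)$, and let $\tau$ be the largest element of $T$ not exceeding $t$. By (\ref{const}) and Lemma~\ref{facts}(1), the tail widths $\up{p(i)/t}$ sum to at most $B$. So $\tau\in T_+$ and, whatever $n$ and the ranks are,
\begin{equation}
\rho(p)\ge\max(\tau,s/B).
\label{lb}
\end{equation}
This gives $t\ge L_\tau$ in the first two rows of the table. Suppose $m>c$. All tail widths are at most $\beta$, and the number $r$ of them equal to $\beta$ is less than $c$. By Lemma~\ref{facts}(4), the other $m-r$ have total width at most $\beta g(c-r,m-r)$. Their total probability is at least $s-rq$. Therefore $\theta_\tau\le t<Dq/\beta$, and again $t\ge L_\tau$.

To attain $L$ for given $n$, choose $\tau$ with $L_\tau=L$. If $m\le c$, we have seen that every source has $\rho(p)\le\tau$. Otherwise $\tau\le L\le Dq/\beta$. Take $r$ attaining (\ref{theta}). Give the known symbols widths $\up{p(i)/\tau}$, give $r$ tail symbols width $\beta$, and give the others widths at most $\beta/D$ with total $\beta g(c-r,m-r)$. This satisfies the Kraft inequality. Writing $x_i$ for the tail widths and using $L\beta/D\le q\le L\beta$, we get
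$$\sum_i\min(q,Lx_i)=rq+L\beta g(c-r,m-r)\ge s.$$
Scaling the numbers $\min(q,Lx_i)$ down to have sum $s$ gives a tail for which $\rho(p)\le L$.

For given $n$, the admissible tails form a convex set. By continuity, every value between $L$ and $U$ occurs.

\textit{Unspecified $n$}: The bounds follow from (\ref{ub}) and (\ref{lb}), for any ranks. Choose $\tau$ with $L_\tau=L$, and let $m=B_\tau D^e$ for a large integer $e$. Then $m$ is an integer, $s/m\le q$, and $m>c_\sigma$ for all $\sigma\in T$. The uniform tail with widths $D^{-e}$ attains $L$, and the value of $U$ for this $m$ equals that for unspecified $n$. So sources of this one size, with the given probabilities as their largest, already take all the claimed values.

\textit{The closed form}: The integers $1/\beta$ and $\up{p(i)/\tau}/\beta$, $i\le k$, are powers, so $c\equiv1-k\pmod{D-1}$. If $n\equiv1$, then $m\equiv c$, and so $g(c-r,m-r)=\min((m-r)/D,\,c-r)$. For $m>c$, the number $L_\tau$ is the least $t\in[\tau,Dq/\beta]$ such that
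$$rq+t\beta\min((m-r)/D,\,c-r)\ge s$$
for some $r\in\{0,\ldots,c-1\}$, and is $\infty$ if there is no such $t$. Since $t\beta/D\le q\le t\beta$, the left side is nondecreasing in $r$ up to the integer $(Dc-m)/(D-1)<c$ and nonincreasing afterwards. Only the $r$ in (\ref{closed}) is therefore needed, and there the minimum equals $c-r$.
\end{IEEEproof}

For example, let $D=2$, $p(1)=0.36$ and $p(2)=0.35$. Applying (\ref{old}) to both probabilities gives $1.3\le\rho(p)<1.707$, whereas the exact range is $[1.4,1.44]$. Even for $k=1$, the theorem improves (\ref{old}) when $n$ is known.

\begin{corollary}
\label{cor}
Let $D=2$, $p(1)=q<1$, $N=2^{\lceil-\log_2q\rceil}$ and $n\ge1/q$. If $n>N$, the bounds (\ref{old}) are tight for sources of exactly $n$ symbols. If $n\le N$, the range of $\rho(p)$ is
$$\left[\min\left(Nq,\frac{1-vq}{1-2v/N}\right),\ Nq\right],\qquad v=\max(1,N-n).$$
\end{corollary}

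\begin{IEEEproof}
Here $T=\{1,Nq\}$. For $\tau=Nq$ we have $\beta=1/N$ and $c=N-1$. If $n\le N$, then $L_\tau=U_\tau=Nq$. If $n>N$, then (\ref{closed}) is at most $1$, so $L_\tau=Nq$, and $U_\tau$ is the upper bound in (\ref{old}).

The set $T_+$ has a second element, $\tau=1$, exactly when $Nq>1$ and $N>2$. Then $\beta=2/N$, $c=N/2-1<m$ and $U_1>2$. Also $2q/\beta=Nq$, and (\ref{closed}) equals $(1-vq)/(1-2v/N)>1$. When there is no second element, this fraction is at least $Nq$ and does not affect the minimum.
\end{IEEEproof}

The upper bound is thus strictly better than (\ref{old}) whenever $n\le N$ and $q<2/(N+1)$. The lower bound is strictly better whenever $n\le N-2$ and $q>1/(N-1)$. For $q=0.21$ and $n=5$, the range shrinks from $[1.053\ldots,1.805\ldots)$ to $[1.48,1.68]$.

The rank of a single known probability also carries information.

\begin{theorem}
\label{rank}
Let $j$ and $p(j)=q<1$ be given, with $jq\le1$ and $n$ unspecified. Let $N=D^{\lceil-\log q\rceil}$, and assume $j<N$ (otherwise the source is uniform and $\rho(p)=1$). Then
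$$\min_p\rho(p)=\begin{cases}\min\left(Nq,\dfrac{1-q}{1-D/N}\right),&j\le N/D,\\[6pt] Nq,&j>N/D,\end{cases}
\qquad\sup_p\rho(p)=\max(Nq,\phi(u_-),\phi(u_+)),$$
where
$$\phi(u)\triangleq\frac{DN(1-uq)}{\max(N-u,\,D(j-u))},\qquad u_*\triangleq\frac{Dj-N}{D-1},$$
$u_-=\max(1,\lfloor u_*\rfloor)$ and $u_+=\max(1,\lceil u_*\rceil)$.
\end{theorem}

\begin{IEEEproof}
First take $\lfloor1/q\rfloor\ge j$ symbols of probability $q$ and, if needed, one smaller symbol. There are at most $N$ symbols, so $\rho\le Nq$. For $t<Nq$, each symbol of probability $q$ needs width at least $D/N$. There are at least $N/D$ of these, and more than $N/D$ symbols in all, so the test fails. The value $Nq$ therefore always occurs.

\textit{Upper bound}: Suppose $Nq\le t<\rho(p)$, and consider the widths $\up{p(i)/t}$, whose sum exceeds $1$. Since $t<D$, symbol $j$ has width $1/N$. Let $u\in\{1,\ldots,j\}$ be the number of the first $j$ symbols with this width, and let $X$ be the total width of all symbols other than these $u$. Then $X>1-u/N$ and $X\ge D(j-u)/N$. The total probability of those other symbols exceeds $tX/D$ and is at most $1-uq$. Hence $t<\phi(u)$. It follows that $\rho(p)\le\max(Nq,\max_{1\le u\le j}\phi(u))$.

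Conversely, suppose $Nq\le t<\phi(u)$ with $1\le u\le j$. Since $Nq\ge1$, we have $\phi(u)\le D$, and so $t/(DN)<q\le t/N$. Take $j-u$ symbols of probability slightly above $t/N$, then $u$ symbols of probability $q$, then $\max(0,N-u-D(j-u))$ symbols of probability slightly above $t/(DN)$. Because $t<\phi(u)$, their total can be kept below $1$. Divide the remainder among symbols of probability at most $q$. Then $p(j)=q$, and the first three groups already need total width at least $1$. So $\rho(p)>t$.

It remains to maximize $\phi$. It is the smaller of $DN(1-uq)/(N-u)$, which is nonincreasing because $Nq\ge1$, and $N(1-uq)/(j-u)$, which is nondecreasing because $jq\le1$. The second expression applies for $u\le u_*$ and the first for $u\ge u_*$. Since $u_*<j$, the maximum is at $u_-$ or $u_+$.

\textit{Lower bound}: If $t=\rho(p)<Nq$, the first $j$ symbols each need width at least $D/N$. So $j\le N/D$ and $(1-q)/t\le1-D/N$, which proves the bound. For tightness, suppose $j\le N/D$ and $t\triangleq(1-q)/(1-D/N)<Nq$. Note that $t>1$. Take $j-1$ symbols of probability $tD/N>q$, one of probability $q$, and $N-Dj$ of probability $t/N<q$. These sum to $1$. Giving width $D/N$ to the first $j$ and $1/N$ to the rest shows $\rho(p)\le t$.
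\end{IEEEproof}

For $D=2$, these bounds agree with (\ref{old}) when $j\le N/2$, but they can be much narrower for later ranks. If $p(6)=0.16$, they are $1.28$ and $1.44$, compared with $1.12$ and $1.92$ from (\ref{old}).

\section{Bounds Given Intervals}
\label{sec:int}

We now drop the ordering of the symbols and suppose only that
\begin{equation}
a_i\le p(i)\le b_i,\qquad i=1,\ldots,n,
\label{box}
\end{equation}
for given rationals $0\le a_i\le b_i\le1$. This covers any collection of exactly known, approximately known and unknown probabilities.

It also covers intervals for the probabilities of specified ranks. To see this, replace $a_i$ by $\max_{j\ge i}a_j$ and $b_i$ by $\min_{j\le i}b_j$, which excludes no sorted source. The $i$th largest entry of any vector lies between $\min_{j\le i}p(j)$ and $\max_{j\ge i}p(j)$. So a vector satisfying the new constraints still satisfies them after sorting.

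\begin{theorem}
\label{alg}
Fix $D$. The infimum and supremum of $\rho(p)$ over the sources satisfying (\ref{box}), if there are any, are rational and can be computed exactly in time polynomial in the input length. If all $a_i$ are positive, the same holds when the source may have any finite number of further symbols, each of probability at most a given $b_0>0$.
\end{theorem}

\begin{IEEEproof}
We begin with no further symbols. Let $P$ be the polytope of probability vectors satisfying (\ref{box}), with zeros allowed. It has a positive point, so its positive points are dense in it. By Lemma~\ref{facts}(2), we seek $L=\min_P\rho$ and $U=\max_P\rho$.

\textit{Upper bound}: For $t>1$, put $w_l=tD^{-l-1}$ for $0\le l<n$, and $w_n=0$. We claim that $U\ge t$ if and only if some $l\in\{0,\ldots,n\}^n$ satisfies
\begin{equation}
\sum_iD^{-l(i)}>1,\qquad w_{l(i)}\le b_i\ \text{for all }i,\qquad\sum_i\max(a_i,w_{l(i)})\le1.
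\label{testU}
\end{equation}
By Lemma~\ref{facts}(3), the last two conditions say that some $p\in P$ has $p(i)\ge w_{l(i)}$ for all $i$.

If $\rho(p)\ge t$, let $l(i)$ be the largest element of $\{0,\ldots,n\}$ with $p(i)D^{l(i)}<t$. Then $p(i)\ge w_{l(i)}$, and $l$ must violate the Kraft inequality. Conversely, take $l$ satisfying (\ref{testU}) and a corresponding $p$. A code $l'$ with lengths at most $n$ and $\max_ip(i)D^{l'(i)}<t$ would have $l'\le l$, and would also violate the Kraft inequality. So $\rho(p)\ge t$.

\textit{Lower bound}: By Lemma~\ref{facts}(2) and (3), $L\le t$ if and only if some $l\in\{0,\ldots,n\}^n$ satisfies
\begin{equation}
\sum_iD^{-l(i)}\le1,\qquad tD^{-l(i)}\ge a_i\ \text{for all }i,\qquad\sum_i\min(b_i,tD^{-l(i)})\ge1.
\label{testL}
\end{equation}

\textit{A common form}: Both tests reduce to the following problem. Given numbers $\omega_0<\cdots<\omega_n$ and $A_i\le A'_i$, choose a vector $y$ of \emph{positions} from a set $Y\subseteq\{0,\ldots,n\}^n$, subject to $\omega_{y(i)}\le A'_i$, so as to minimize $\sum_i\max(A_i,\omega_{y(i)})$. The correspondence is
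$$
\begin{array}{llllll}
\text{test}\quad&y(i)&\omega_y&(A_i,A'_i)&Y&\text{succeeds if}\\ \hline
(\ref{testU})&n-l(i)\quad&w_{n-y}&(a_i,b_i)&\text{Kraft sum}>1\quad&\text{minimum}\le1\\
(\ref{testL})&l(i)&-tD^{-y}\quad&(-b_i,-a_i)\quad&\text{Kraft sum}\le1&\text{minimum}\le-1.
\end{array}
$$
In both cases $Y$ is closed under permuting and under increasing coordinates.

Let $d_i$ be the last position with $\omega_{d_i}\le A'_i$; if there is none, the test fails. Let $h_i$ be the last position with $\omega_{h_i}\le A_i$, or $0$ if there is none. Raising a position below $h_i$ to $h_i$ preserves feasibility and cost, so we may require $h_i\le y(i)\le d_i$. The cost of symbol $i$ at position $y$ is
\begin{equation}
\gamma_i(y)=\omega_y+\max(0,A_i-\omega_y),
\label{cost}
\end{equation}
and the second term is nonincreasing in $y$ and vanishes for $y>h_i$.

We describe $Y$ by counting the free nodes on each level of a code tree, as is usual in dynamic programs for prefix codes (see \cite{GXY}). Form a directed graph on the pairs $(l,c)$ with $0\le l\le n$ and $-1\le c\le n$. From $(l,c)$, a \emph{leaf arc} goes to $(l,\max(c-1,-1))$. For $l<n$, a \emph{step arc} goes to $(l+1,\min(Dc,n))$ if $c\ge0$, and to $(l+1,-1)$ otherwise. Multisets of $n$ lengths correspond to walks from $(0,1)$ to level $n$ that traverse leaf arcs $n$ times. Such a walk ends at $(n,-1)$ exactly when the Kraft sum exceeds $1$. (Truncating the count at $n$ is harmless, since $n$ free nodes accommodate all remaining symbols.)

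For (\ref{testL}), we therefore start at $(0,1)$ and finish at any $(n,c)$ with $c\ge0$. For (\ref{testU}), we reverse the arcs, start at $(n,-1)$ and finish at $(0,1)$. In either case each node $u$ has a position $\pi(u)$, which leaf arcs preserve and step arcs increase by one. Join the finishing nodes by step arcs to a sink of position $n+1$.

\textit{The recursion}: We adapt a device from scheduling \cite{Bapt}, which is to split the problem at the job with the latest deadline. Number the symbols so that $d_1\le\cdots\le d_n$, and let
$$I_k(u,v)\triangleq\{i\le k:\pi(u)\le h_i<\pi(v)\}.$$
Consider walks from $u$ to $v$ together with a bijection from $I_k(u,v)$ to their traversals of leaf arcs, placing each $i$ at a position in $[h_i,d_i]$. Let $F_k(u,v)$ be the least total cost of such a placement, or $\infty$ if none exists. The minimum we want is $F_n(\text{start},\text{sink})$.

We have $F_0(u,v)=0$ if zero or more step arcs lead from $u$ to $v$, and $F_0(u,v)=\infty$ otherwise. If $k\notin I_k(u,v)$, then $F_k(u,v)=F_{k-1}(u,v)$. If $k\in I_k(u,v)$, we claim that
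\begin{equation}
F_k(u,v)=\min_{u'\to v'}\left[F_{k-1}(u,u')+\gamma_k(\pi(u'))+F_{k-1}(v',v)\right],
\label{dp}
\end{equation}
the minimum being over leaf arcs with position in $[h_k,d_k]$.

A finite term on the right has $\pi(u)\le\pi(u')=\pi(v')\le\pi(v)$. So $I_{k-1}(u,u')$ and $I_{k-1}(v',v)$ partition $I_{k-1}(u,v)$, and concatenation shows that the left side is at most the right.

For the reverse inequality, take an optimal placement in which the position $y$ of symbol $k$ is as large as possible. Suppose another symbol $i$ has $h_i<y<y(i)$. Since $y(i)\le d_i\le d_k$, we may exchange $i$ and $k$. In (\ref{cost}), the sum of the first terms is unchanged, the second term for $i$ remains $0$, and the second term for $k$ does not increase. This contradicts the choice of $y$. Hence symbols with $h_i<y$ have positions at most $y$, while those with $h_i\ge y$ have positions at least $y$. Permute the symbols at position $y$ so that, among those other than $k$, the ones with $h_i<y$ precede $k$ and the rest follow it. Cutting the walk at $k$ now gives placements for the two subproblems in (\ref{dp}), which proves the claim.

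There are $O(n^5)$ values $F_k(u,v)$ and $O(n^2)$ arcs. Each test thus takes $O(n^7)$ arithmetic operations on sums of at most $n$ costs.

\textit{Exact values}: Let $Q$ be a common denominator of the $a_i$ and $b_i$, and let $M=nQD^n$. For fixed $l$, expanding the maxima or minima turns (\ref{testU}) or (\ref{testL}) into finitely many linear inequalities in $t$. After multiplication by $QD^n$, they have integer coefficients, and the coefficient of $t$ is at most $M$ in absolute value. Each of $L$ and $U$ either equals $1$ or makes tight an inequality in which $t$ has nonzero coefficient. Both are therefore fractions with denominator at most $M$. Distinct fractions of this kind differ by at least $M^{-2}$. So $O(\log M)$ bisection steps on $[1,D]$ isolate $L$ and $U$, and continued fractions recover them.

\textit{Further symbols}: Splitting a symbol into $D$ equal parts leaves $\sum_i\up{p(i)/t}$ unchanged for every $t$, and so preserves $\rho$. The restriction $b_0$ can therefore be ignored.

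Let $\Lambda=1+\lceil-\log\min_ia_i\rceil$, and fix a source and a $t\in[1,D]$. The listed symbols have widths $\up{p(i)/t}\ge D^{-\Lambda}$, and no width exceeds $1$. Merging $D$ further symbols of equal width $x$ produces one of width $Dx$. Do this as long as possible. The symbols of width below $D^{-\Lambda}$, if any, then have total width below $D^{-\Lambda}$. Merge them into one symbol, whose width is at most $D^{-\Lambda}$. All other widths are multiples of $D^{-\Lambda}$, so the outcome of the test of Lemma~\ref{facts}(1) at $t$ is unchanged.

Hence allowing at most $(D-1)(\Lambda+1)+1$ further symbols gives the same infimum and supremum. We run the algorithm for each such number for which a source exists, giving the further symbols the interval $[0,1]$.
\end{IEEEproof}

Unless $\mathrm P=\mathrm{NP}$, this result cannot be extended from intervals to general linear constraints.

\begin{theorem}
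\label{hard}
Let $D=2$, and allow equations $p(i)=r\,p(j)$ with given rational ratios $r$ in addition to (\ref{box}). It is NP-hard to decide whether the infimum of $\rho$ is $1$, and NP-hard to decide whether its supremum is $2$.
\end{theorem}

\begin{IEEEproof}
We reduce from \textsc{Partition} \cite{Karp}: given positive integers $\nu_1,\ldots,\nu_J$ with sum $2Z$, decide whether some of them sum to $Z$. Let $E$ be the least integer with $2^E>4Z$. For each $j$ and each term $2^e$ of the binary expansion of $\nu_j$, create a symbol of probability $\mu_j2^{e-E}$, where $\mu_j\in[1,2]$ depends only on $j$. Intervals and ratios can express this. For each term $2^e$ of the expansion of $2^E-3Z$, create a symbol of probability $2^{e-E}$.

The probabilities sum to $1$ exactly when $\sum_j(\mu_j-1)\nu_j=Z$. This defines a compact set of sources, which is nonempty because all $\mu_j$ may equal $3/2$. By Lemma~\ref{facts}(1), $\rho=1$ exactly when all probabilities are powers, that is, when every $\mu_j$ is $1$ or $2$. So the infimum is $1$ if and only if a partition exists.

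For the supremum, add one symbol with interval $[0,1]$. Taking all $\mu_j=1$ gives a positive point, so the supremum is the maximum over the closed polytope. If the new symbol has positive probability, then $\rho<2$ by (\ref{simple}). If it has probability $0$ and the others are not all powers, their Shannon code leaves room for it, and again $\rho<2$. If it has probability $0$ and the others are all powers, then $\rho<2$ would require each of their widths to be at least its probability, leaving no room. So the maximum is $2$ if and only if a partition exists.
\end{IEEEproof}

Finally, as observed in \cite{Baer08} for binary codes, the $d$th exponential redundancy $d^{-1}\log\sum_ip(i)^{1+d}D^{dl(i)}$, $d>0$, is a mean of the pointwise redundancies and cannot exceed their maximum. The logarithm of each upper bound above is therefore also an upper bound on the optimal $d$th exponential redundancy under the same information. We do not claim tightness for that objective.

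\begin{thebibliography}{99}
\bibitem{DrSz} M. Drmota and W. Szpankowski, ``Precise minimax redundancy and regret,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 11, pp. 2686--2707, 2004.
\bibitem{BlMc} A. C. Blumer and R. J. McEliece, ``The R\'enyi redundancy of generalized Huffman codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, no. 5, pp. 1242--1249, 1988.
\bibitem{GaGa} P. Gawrychowski and T. Gagie, ``Minimax trees in linear time,'' arXiv:0812.2868.
\bibitem{Golu} M. C. Golumbic, ``Combinatorial merging,'' \emph{IEEE Trans. Comput.}, vol. 25, no. 11, pp. 1164--1167, 1976.
\bibitem{Gall} R. G. Gallager, ``Variations on a theme by Huffman,'' \emph{IEEE Trans. Inf. Theory}, vol. 24, no. 6, pp. 668--674, 1978.
\bibitem{MoAb} B. L. Montgomery and J. Abrahams, ``On the redundancy of optimal binary prefix-condition codes for finite and infinite sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 33, no. 1, pp. 156--160, 1987.
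\bibitem{Mans} D. Manstetten, ``Tight bounds on the redundancy of Huffman codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 38, no. 1, pp. 144--151, 1992.
\bibitem{YeYe} C. Ye and R. W. Yeung, ``A simple upper bound on the redundancy of Huffman codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, no. 7, pp. 2132--2138, 2002.
\bibitem{MPK} S. Mohajer, P. Pakzad, and A. Kakhbod, ``Tight bounds on the redundancy of Huffman codes,'' arXiv:cs/0508039.
\bibitem{Blan} I. Blanes, M. Hern\'andez-Cabronero, J. Serra-Sagrist\`a, and M. W. Marcellin, ``Lower bounds on the redundancy of Huffman codes with known and unknown probabilities,'' arXiv:1809.05454.
\bibitem{Baer08} M. B. Baer, ``Tight bounds on minimum maximum pointwise redundancy,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2008, pp. 1944--1948; arXiv:0809.1264.
\bibitem{Baer11} M. B. Baer, ``Redundancy-related bounds for generalized Huffman codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, no. 4, 2011; arXiv:cs/0702059.
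\bibitem{Baer11b} M. B. Baer, ``Improved redundancy bounds for exponential objectives,'' arXiv:1102.2641.
\bibitem{GXY} M. Golin, X. Xu, and J. Yu, ``A generic top-down dynamic-programming approach to prefix-free coding,'' arXiv:0809.4577.
\bibitem{Bapt} P. Baptiste, ``Scheduling unit tasks to minimize the number of idle periods: A polynomial time algorithm for offline dynamic power management,'' in \emph{Proc. ACM-SIAM Symp. Discrete Algorithms}, 2006, pp. 364--367.
\bibitem{Karp} R. M. Karp, ``Reducibility among combinatorial problems,'' in \emph{Complexity of Computer Computations}. Plenum, 1972, pp. 85--103.
\end{thebibliography}

\end{document}
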